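# Prune Once, Fine-Tune on Anything: Data-Independent Coresets That Survive Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pruned network is almost always fine-tuned before use, but coreset guarantees for pruning end at the first gradient step.

We prove a guarantee that includes fine-tuning. Every deep ReLU network has a rescaled subnetwork, chosen from the weights alone, with the following property. Train the subnetwork by gradient descent on any data and any loss, possibly chosen by an adversary who has seen it. Its outputs, at all times and on all test inputs, are then those of the original network trained on the same data with an error of at most $\varepsilon$ in each matrix–vector product. The width of the subnetwork is polynomial in $1/\varepsilon$, in the training time, and in a bound on the norms of the weights, activations and gradients. It has no other dependence on the original widths, the depth, the input dimension, the number of steps or the amount of data. The error cannot be removed: width $\Omega(\varepsilon^{-2})$ is necessary.

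**Index Terms:** Model Compression; Structured Pruning; Coreset; Fine-Tuning; Backward Error

## I. Introduction

Large networks are commonly compressed in two stages: neurons are removed, and what remains is fine-tuned. Mussay et al. [1] gave the first stage a worst-case guarantee, by selecting a coreset of neurons whose output is accurate on every input in a ball. Their experiments then fine-tune the result, and show that a good approximation shortens this second stage. Their theorems, however, concern the weights before fine-tuning.

This gap matters because two networks can compute almost the same function and respond very differently to training. If a model is pruned before its downstream task is known, pruning has to preserve its ability to learn.

We therefore ask for a guarantee with four properties: 1) it covers ordinary fine-tuning of all layers, 2) one subnetwork serves all data sets, 3) the size of the subnetwork is polynomial in the training time and independent of the original size, 4) the subnetwork is cheap to find.

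Following the exact trajectory of the original network is impossible, even for one step (Theorem 6). We use *backward error* instead: training the small network exactly must be the same as training the large one with slightly inexact arithmetic. In this sense all four requirements can be met.

**Guarantee after training:** The result holds for ReLU networks of any depth, with plain gradient descent and arbitrary batches and step sizes (Theorem 8). It needs no added noise, no convexity and no linearization around the initial weights.

**Task-independent compression:** A single subnetwork works for all tasks. If the original network solves a task regardless of small arithmetic errors, then the subnetwork solves it in the same number of steps (Corollary 9).

**Polynomial size:** General comparisons between wide and narrow training lose a factor exponential in the training time. The loss here is polynomial, even when nearby trajectories separate exponentially fast.

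**Simple construction:** The algorithm samples neurons by their squared norms and runs in linear time. It also applies to convolutional channels and to the feed-forward blocks of transformers (Corollary 10).

## II. Related Work

### A. Coresets for Pruning

The coresets of [2], [3] are computed from a sample of the data. Those of [1], [4] are data-independent. All of them approximate a network with fixed weights. In our setting a query is an entire training process together with a test input.

### B. Trainable Subnetworks

The lottery ticket hypothesis [5] asserts that small subnetworks can train as well as the full network. Experiments in [6] found subnetworks that transfer between data sets. The universal tickets of [7] provide features on which a linear readout is trained, and [8] searches for sparse networks with a similar tangent kernel. We know of no earlier guarantee for the nonlinear training of one subnetwork on all tasks.

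### C. Wide vs. Narrow Training

The closest theorems come from mean-field theory [9], [10]. They compare a sampled network with its infinite-width limit, for a fixed data distribution and smooth activations. Their bounds grow at least exponentially with the training time. Polynomial bounds are known under additional structure, for example for certain single-index tasks [11]. These results control the distance between exact trajectories. That conclusion is stronger than ours, and Theorem 6 rules it out in our setting.

### D. Backward Error

Backward error is standard in numerical analysis [12], and the related notion of shadowing was applied to optimization in [13]. Our proof borrows an idea from the all-layer margin of Wei and Ma [14]: optimizing over perturbations of every stage of a composition avoids multiplying Lipschitz constants. We apply it across training time. We then use duality to construct trajectories for the discarded neurons.

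## III. Method

Section III-A defines inexact training and collects the tools. Section III-B gives the algorithm. Section III-C proves the lower bound, the guarantee for one layer, and the guarantee for a network. Section III-D treats shared weights.

### A. Background

A network consists of matrices $W_1,\dots,W_{L+1}$ and the activation $\phi(t)=\max(t,0)$. We put $\phi'(t)=1$ for $t>0$ and $\phi'(t)=0$ otherwise. Vector norms are Euclidean.

**Definition 1 (task).** A *task* is a finite sequence of rounds, each a set of examples. An example $\omega$ has an input, a loss function with a specified gradient, and a *rate* $\eta_\omega\ge0$. Only finitely many rates are positive. The *training time* is $T=\sum_\omega\eta_\omega$.

A minibatch of size $B$ with step size $\eta$ is a round with rates $\eta/B$. A test input is an example with rate zero and zero loss. A round may contain infinitely many test inputs.

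**Definition 2 (run).** A *$\delta$-accurate run* assigns to every example vectors satisfying

$$z_\ell\approx W_\ell h_{\ell-1},\qquad b_{\ell-1}\approx W_\ell^Tg_\ell\qquad(1\le\ell\le L+1),$$

$$h_\ell=\phi(z_\ell),\qquad g_\ell=\phi'(z_\ell)\odot b_\ell\qquad(1\le\ell\le L).$$

Here $\approx$ means distance at most $\delta$, $h_0$ is the input, $z_{L+1}$ is the output, and $g_{L+1}$ is the gradient of the loss at the output. After each round, $W_\ell$ is replaced by $W_\ell-\sum_\omega\eta_\omega g_\ell h_{\ell-1}^T$, summed over that round. The run is *$M$-bounded* if $T\le M$ and all $h_\ell,g_\ell$ have norm at most $M$.

The initial weights and the updates are exact. The *exact run*, with $\delta=0$, is ordinary backpropagation.

A *layer* is a pair of matrices $(P,V)$. Its $j$th neuron is $\theta_j=(p_j,v_j)$, formed from row $j$ of $P$ and column $j$ of $V$. The next definition describes what one layer sees of a run.

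**Definition 3 (session).** A *$\delta$-accurate session* has rounds and rates as above. Every example has arbitrary received vectors $x,g$, internal vectors $z,b$, and emitted vectors $y,a$. With $h=\phi(z)$ and $\gamma=\phi'(z)\odot b$, they satisfy

$$z\approx Px,\qquad y\approx Vh,\qquad b\approx V^Tg,\qquad a\approx P^T\gamma.\tag{1}$$

After each round, $\sum_\omega\eta_\omega\gamma x^T$ is subtracted from $P$ and $\sum_\omega\eta_\omega gh^T$ from $V$. The session is *$M$-bounded* if $T\le M$ and all $x,g,h,\gamma$ have norm at most $M$.

Hidden layer $\ell$ of a run gives a session with $(P,V)=(W_\ell,W_{\ell+1})$ and $(x,g,y,a)=(h_{\ell-1},g_{\ell+1},z_{\ell+1},b_{\ell-1})$.

We use three known results. The variables $\sigma$ below are independent uniform signs.

- *Vector contraction* [15]. If $|f_i(e)-f_i(e')|\le\|\Phi_i(e)-\Phi_i(e')\|$ for all $i,e,e'$, then $\mathbb E\sup_e\sum_i\sigma_if_i(e)\le\sqrt2\,\mathbb E\sup_e\sum_{i,l}\sigma_{il}\Phi_i(e)_l$.
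- *Talagrand's inequality* [16]. Let $Z=\sup_f\sum_if_i(\xi_i)$ with independent $\xi_i$. Suppose that every term is centered and bounded in absolute value by $B$, and every sum has variance at most $\nu$. Then $Z\le2\mathbb EZ+O(\sqrt{\nu\lambda}+B\lambda)$ with probability at least $1-e^{-\lambda}$.
- *The minimax theorem* [17]. Consider a function on a product of convex sets that is affine in each variable. If the first set is compact and the function is continuous in the first variable, then $\min\sup=\sup\min$, where the minimum is over the first set.

**Lemma 4 (uniform deviation).** *Let $(c_i,\xi_{i1},\dots,\xi_{ir})$ be independent random tuples, where $c_i$ is real and the $\xi_{il}$ lie in Euclidean unit balls. Let $\Psi:[-1,1]^r\to[-B,B]$ be $B$-Lipschitz, and put $S(e)=\sum_ic_i\Psi(\xi_{i1}^Te_1,\dots,\xi_{ir}^Te_r)$. Then*

$$\mathbb E\sup_{\|e_l\|\le1}|S(e)-\mathbb ES(e)|\le7rB\Big(\sum_i\mathbb Ec_i^2\Big)^{1/2}.$$

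*Proof.* Write $Z=S-\mathbb ES$ and $\rho^2=\sum_i\mathbb Ec_i^2$. Symmetrization and vector contraction give

$$\mathbb E\sup(\pm Z)\le2\sqrt2B\sum_l\mathbb E\Big\|\sum_i\sigma_{il}c_i\xi_{il}\Big\|\le2\sqrt2\,rB\rho.$$

Now use $\sup|Z|\le\sup Z+\sup(-Z)+|Z(0)|$ and $\mathbb E|Z(0)|\le B\rho$. ∎

The spaces may be one-dimensional. An argument of $\Psi$ may therefore also be a bounded scalar that depends only on $i$ or only on $e$. The next lemma is a form of the Shapley–Folkman argument [18].

**Lemma 5 (rounding).** *Let $\chi_i(s)$ and $\chi'_j(s)$, for $s\in\{0,1\}$, be two finite families of vectors. Suppose that for every unit vector $e$,*

$$\sum_j\max_se^T\chi'_j(s)\le\sum_i\max_se^T\chi_i(s)+\epsilon,$$

*where $\epsilon\ge0$. Then for all bits $s'_j$ there are bits $s_i$ with*

$$\Big\|\sum_j\chi'_j(s'_j)-\sum_i\chi_i(s_i)\Big\|\le\epsilon+\Big(\sum_i\|\chi_i(1)-\chi_i(0)\|^2\Big)^{1/2}.$$

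*Proof.* By separation, the first sum is within $\epsilon$ of a point of the Minkowski sum of the segments $[\chi_i(0),\chi_i(1)]$. This point is the mean of $\sum_i\chi_i(s_i)$ for suitable independent bits. The variance is at most $\sum_i\|\chi_i(1)-\chi_i(0)\|^2$. ∎

### B. A Task-Independent Coreset of Neurons

Given masses $\mu_j\ge0$, *sampling at granularity $\kappa$* produces new masses $u_j$ as follows. An item is *heavy* if $\mu_j\ge\kappa$, and then $u_j=\mu_j$. The other items are *light*. Independently, each gets $u_j=\kappa$ with probability $\mu_j/\kappa$, and $u_j=0$ otherwise. Thus

$$\mathbb Eu_j=\mu_j,\qquad\sum_{j\text{ light}}\mathbb Eu_j^2\le\kappa\sum_j\mu_j.\tag{2}$$

> **Algorithm 1: Layer Coreset$(P,V,\kappa)$**
>
> 1. Set $\mu_j=\|\theta_j\|^2$, and $\hat\theta_j=\theta_j/\|\theta_j\|$ for every nonzero neuron.
> 2. Sample the masses at granularity $\kappa$.
> 3. Return the neurons $\tilde\theta_j=\sqrt{u_j}\,\hat\theta_j$ with $u_j>0$.

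> **Algorithm 2: Network Coreset$(W_1,\dots,W_{L+1},\kappa)$**
>
> 1. Apply Algorithm 1 to every odd hidden layer.
> 2. Apply Algorithm 1 to every even hidden layer of the result.

The signals that reach a layer during training depend on the sample, so we need a bound that is uniform over all signals. The true trajectory of a neuron depends on them discontinuously. We therefore consider all trajectories, and charge each for its violations of gradient descent. The smallest total charge is a Lipschitz function of the initial neuron, with a polynomial constant, and sampling preserves the averages of all such functions. Minimax duality turns this statement about averages into trajectories for the original neurons.

### C. Main Theoretical Results

We first show that some inexactness is necessary.

**Theorem 6 (No coreset for exact training).** *Let $n\ge100$ and $0\le\delta\le1/(10\sqrt n)$. Consider the network $W_1=I_n/\sqrt n$, $W_2=\mathbf 1^T/\sqrt n$. For every network with at most $n/2$ neurons in its first hidden layer, there is a unit input $x$ such that, for the loss $\frac12(z-1)^2$ at $x$:*

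1. *exact training leaves the narrow network unchanged, with output $0$ at $x$;*
2. *after one round of rate $1$, every $\delta$-accurate run of the original network has output at least $1/6$ at $x$.*

*Proof.* The kernel of the first matrix of the narrow network has dimension at least $n/2$. A vertex of its intersection with $[-1,1]^n$ has at least $n/2$ coordinates equal to $\pm1$. Normalizing this vertex or its negative gives a unit vector $x$ in the kernel with $x_j\ge1/\sqrt n$ for at least $n/4$ indices. In the narrow network, $g_1$ and all hidden activations vanish at $x$. This proves the first claim.

In the original network, $(W_1x)_j\ge1/n$ at these indices. An error of norm $\delta$ deactivates at most $\delta^2n^2\le n/100$ of them, so a set $A$ of at least $0.24n$ stays active. The output is at most $1/\sqrt n+2\delta\le0.12$, and hence $g_2\le-0.88$.

After the update, every entry of $W_2$ is at least $1/\sqrt n$. The new preactivations on $A$ are at least $0.88/\sqrt n$, up to an error vector of norm $2\delta$. The new output is therefore at least $0.24\cdot0.88-3\delta>1/6$. ∎

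Thus backward error $\delta$ requires width $\Omega(\delta^{-2})$, even with unit norms and unit training time. We now show that polynomial width suffices.

**Theorem 7 (Coreset for a trained layer).** *There are absolute constants $c,C\ge1$ with the following property. Let $M\ge2$, $\delta,\beta\in(0,1/2)$, $\|P\|_F,\|V\|_F\le M$, and $1/\kappa\ge(M/\delta)^C\log(1/\beta)$. With probability at least $1-\beta$, the output of Algorithm 1 satisfies:*

1. *$\sum_ju_j\le2\sum_j\mu_j+1$. In particular, it has at most $5M^2/\kappa$ neurons.*
2. *For every $\delta$-accurate, $M$-bounded session of the pruned layer, there is an $M^c\delta^{1/4}$-accurate, $M^c$-bounded session of the original layer with the same rounds, rates and vectors $x,g,y,a$. On every example, the norms of $h$, and those of $\gamma$, differ between the two sessions by at most $M^c\delta^{1/4}$.*

*Proof.* We write $Q$ for quantities bounded by $M^{O(1)}$ and $G$ for quantities bounded by $(M/\delta)^{O(1)}$. They may change from line to line. They do not depend on the dimensions, the session or any sampling granularity. Zero neurons are left at zero and ignored.

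If $X$ counts the retained light neurons, then $\mathbb Ee^X\le e^{2\mathbb EX}$. So the first claim fails with probability at most $e^{-1/\kappa}\le\beta/2$.

**Histories and tests:** For a neuron $\theta=(p,v)$, an example $\omega$ with received vectors $x,g$, and a *gate* $s\in\{0,1\}$, put $t=p^Tx$ and $q=v^Tg$. Define the gradient and the response

$$\nabla(\theta,\omega,s)=s\,(qx,\ tg),$$

$$\psi(\theta,\omega,s)=\big(stv,\ sqp,\ st^2,\ sq^2,\ (\phi(t)-st)^2\big).$$

The last coordinate is $0$ if $s=\phi'(t)$, and is $t^2$ otherwise.

Let $K=\lfloor M/\delta\rfloor$. A *schedule* is a finite set of examples of total rate at most $M$. Each has vectors $x,g$ of norm at most $M$ and a *window* $k(\omega)\in\{0,\dots,K\}$. A *history* $H$ of a neuron $\theta$ consists of arbitrary displacements $\Delta^0,\dots,\Delta^K$ and a gate $s_\omega$ for each example. Write $\theta^k=\theta+\Delta^k$.

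The *tests* of a schedule are the following functions of $(\theta,H)$:

$$\sum_{k=0}^K\Big\|\Delta^k+\sum_{k(\omega)<k}\eta_\omega\nabla(\theta^{k(\omega)},\omega,s_\omega)\Big\|^2,\tag{T1}$$

$$\|\Delta^k\|^2,\tag{T2}$$

$$\sum_\omega\eta_\omega\,e_\omega^T\psi(\theta^{k(\omega)},\omega,s_\omega),\tag{T3}$$

$$-\max_s\,e^T\psi(\theta^k,\omega',s).\tag{T4}$$

In (T2)–(T4), $k$ is any window and $e_\omega,e$ are any vectors of norm at most $1$. The pair $\omega'=(x,g)$ is any pair with $\|x\|,\|g\|\le M$, whether or not it occurs in the schedule. We call (T1) the *defect*. Multiplying $\theta$ and all $\Delta^k$ by $\lambda>0$ multiplies every test by $\lambda^2$.

Let $\Lambda^2=2(K+1)M^6/\delta^2$. A history of a unit neuron is *admissible* if $\|\Delta^k\|\le\Lambda$ for all $k$. For a finite convex combination $F$ of tests and a unit neuron $\theta$, define the *envelope*

$$U_F(\theta)=\min_{H\text{ admissible}}F(\theta,H).$$

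Clearly $|U_F|\le G$. The history with zero displacements and zero gates gives the better one-sided bound

$$U_F\le Q.\tag{3}$$

We claim that, with probability at least $1-\beta/2$,

$$\Big|\sum_j(u_j-\mu_j)U_F(\hat\theta_j)\Big|\le\delta\quad\text{for all schedules and all }F.\tag{4}$$

The next two steps prove this claim.

**Reducing the number of examples:** Fix a schedule and $F$. The terms of type (T3) combine into one test of that type. Let $\zeta\in(0,1)$. Sample at granularity $\zeta$ both the coefficients of the (T4) terms and the rates of the examples. Let $F'$ be the resulting function.

A (T4) term is a fixed $G$-Lipschitz function of a bounded number of scalars and of inner products with $p^k$ and $v^k$. Apply Lemma 4 and (2) in each window, after rescaling. In expectation, the sum of these terms changes by at most $G\sqrt\zeta$, uniformly over $\|\theta^k\|\le\Lambda+1$.

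The gates enter $F$ only through the vectors

$$\Sigma_k=\sum_{k(\omega)=k}\eta_\omega\chi_\omega(\theta^k,s_\omega),\qquad\chi_\omega(\theta,s)=\big(\nabla(\theta,\omega,s),\ e_\omega^T\psi(\theta,\omega,s)\big).$$

On the range $\|\Sigma_k\|\le G$, the function $F$ is $G$-Lipschitz in these vectors. For a unit vector $e$, the quantity $\max_se^T\chi_\omega(\theta,s)$ is again a fixed $G$-Lipschitz function of boundedly many scalars and inner products. By Lemma 4, sampling changes its weighted sum over the light examples of a window by at most $G\sqrt\zeta$ in expectation, uniformly in $e$ and $\|\theta\|\le\Lambda+1$.

Sum these bounds over the windows. By Markov's inequality, there is an outcome in which both uniform errors are at most $G\sqrt\zeta$ and the two total weights are at most $5$ and $5M$. It retains at most $N=\lceil10M/\zeta\rceil$ terms and examples altogether.

Now fix a unit neuron and admissible displacements. Keep the gates of the heavy examples, and apply Lemma 5 to the light ones. Any gates for either schedule can then be matched by gates for the other, with every $\Sigma_k$ changing by at most $G\sqrt\zeta$. Hence

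$$|U_F(\theta)-U_{F'}(\theta)|\le G\sqrt\zeta\quad\text{for all unit }\theta.\tag{5}$$

**Removing the dimension:** The function $F'$ involves at most $2N$ vectors in the space of $p$, and at most $2N$ in the space of $v$. Let $\mathcal S$ be the product of their spans. The values of $\nabla$ and $e^T\psi$ depend only on the projection of $\theta^k$ onto $\mathcal S$, and $\nabla$ lies in $\mathcal S$. Projecting the displacements onto $\mathcal S$ therefore preserves (T3) and (T4), and does not increase (T1) or (T2). So the minimum defining $U_{F'}$ may be taken inside $\mathcal S$.

Choose orthonormal coordinates in the two spans, and pad each list of coordinates with zeros to length $2N$. Reserve $N$ slots per window for examples and $N$ for (T4) terms, giving unused slots weight zero. Then

$$U_{F'}(\theta)=\Psi(\text{the }4N\text{ coordinates of }\theta;\ \alpha).$$

Here $\alpha$ lists $O(KN^2)$ coefficients, rates and coordinates, each bounded by $5M$. The function $\Psi$ is the same for every schedule and every $F$.

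This function is a minimum over a fixed set of histories. For each history, the objective is built from sums, products of boundedly many factors, ReLUs and maxima. It is bounded by $(GN)^{O(1)}$ and is $(GN)^{O(1)}$-Lipschitz in all its arguments. No composition over time occurs, because the displacements are free variables. The minimum has the same bounds.

Let $Z$ be the supremum of the left side of (4). Heavy neurons contribute nothing to it. Lemma 4, (2) and (5) give

$$\mathbb EZ\le G\sqrt\zeta+(GN)^{O(1)}\sqrt\kappa.$$

Choose $\zeta$ to be a large fixed power of $\delta/M$, and then take $C$ large, so that $\mathbb EZ\le\delta/4$. The terms in (4) are bounded by $G\kappa$ and have total variance at most $G\kappa$. Talagrand's inequality now proves (4), for $C$ large enough.

From here on, fix a sample satisfying (4) and the first claim, and fix any session as in the second claim. Tildes refer to the pruned layer.

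**Histories of the retained neurons:** Put a round in window $k$ if the total rate of the earlier rounds lies in $[k\delta,(k+1)\delta)$. The examples of positive rate form a schedule. Let $\tilde\theta_j^k$ be neuron $j$ after all windows before $k$, and let $\tilde s_{j\omega}=\phi'(\tilde z_j)$. These define histories $\tilde H_j$. Boundedness gives $\sum_j\|\tilde\Delta_j^k\|^2\le2M^6$.

The matrices used in any round of window $k$ are within $M^2\delta$ of those formed by the $\tilde\theta_j^k$. So (1) holds for the latter matrices with error $Q\delta$. Wherever $\tilde s_{j\omega}\ne\phi'(t_j)$, we have $|t_j|\le|\tilde z_j-t_j|$. Consequently every example, including those of rate zero, satisfies

$$\Big\|\sum_j\psi(\tilde\theta_j^{k(\omega)},\omega,\tilde s_{j\omega})-R_\omega\Big\|\le Q\delta,\qquad R_\omega:=(y,\ a,\ \|\tilde h\|^2,\ \|\tilde\gamma\|^2,\ 0).\tag{6}$$

The same estimates show that the total defect of the $\tilde H_j$ is at most $(K+1)Q\delta^2\le Q\delta$.

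**Neurons that are copied:** Let $E$ be the set of retained light neurons with $\max_k\|\tilde\Delta_j^k\|>\Lambda\sqrt\kappa$. The choice of $\Lambda$ gives $\kappa|E|\le\delta^2$.

If $j$ is heavy or belongs to $E$, give the original neuron $j$ the states $\theta_j^k=\tilde\theta_j^k$ and the gates $\tilde s_{j\omega}$. Its responses then equal those of its pruned copy. The two initial vectors agree for heavy $j$, and differ by at most $\sqrt\kappa$ for $j\in E$. These neurons therefore have total defect at most $Q\delta+2(K+1)\delta^2\le Q\delta$. In each window, their squared displacements sum to at most $Q$.

**Histories of the other neurons:** Let $J$ be the set of light neurons outside $E$. Sums of pruned quantities over $J$ include only its retained members. For every $F$,

$$\begin{aligned}
\sum_{j\in J}\mu_jU_F(\hat\theta_j)
&\le\sum_{j\in J}u_jU_F(\hat\theta_j)+\delta+\sum_{j\in E}(\kappa-\mu_j)U_F(\hat\theta_j)\\
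&\le\sum_{j\in J}F(\tilde\theta_j,\tilde H_j)+Q\delta.
\end{aligned}$$

The first inequality is (4). The second uses (3), homogeneity, and the fact that $\tilde H_j$ becomes admissible when its displacements are divided by $\sqrt\kappa$.

The admissible histories form a compact metric space. Apply the minimax theorem to tuples of probability measures on this space and to convex combinations of tests. It gives distributions $\pi_j$ such that, for all tests $F$ simultaneously,

$$\sum_{j\in J}\mu_j\,\mathbb E_{H\sim\pi_j}F(\hat\theta_j,H)\le\sum_{j\in J}F(\tilde\theta_j,\tilde H_j)+Q\delta.$$

Draw one history from each $\pi_j$ independently. Since $\sum_{j\in J}\mu_j^2\le2M^2\kappa$, the largest deviation of the left side from its mean has expectation at most $G\sqrt\kappa$:

- For (T1) and the $K+1$ tests (T2), this is a variance bound.
- For (T3), the largest deviation is $\sum_\omega\eta_\omega\|\sum_j\mu_j(\psi_{j\omega}-\mathbb E\psi_{j\omega})\|$, where $\psi_{j\omega}$ is the sampled response. The variance bound applies to each inner sum.
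- For (T4), apply Lemma 4 in each window, with $c_j=\mu_j$.

Take $C$ large enough that $G\sqrt\kappa\le\delta$. Fix an outcome with at most this deviation, and multiply the displacements of neuron $j$ by $\sqrt{\mu_j}$. We obtain histories $H_j$ with

$$\sum_{j\in J}F(\theta_j,H_j)\le\sum_{j\in J}F(\tilde\theta_j,\tilde H_j)+Q\delta\quad\text{for all tests }F.\tag{7}$$

**Assembling the session:** Every original neuron now has a history. Let $P^k,V^k$ be the matrices formed by the $\theta_j^k$. By (7) for (T1) and (T2), the total defect is at most $Q\delta$, and $\|P^k\|_F,\|V^k\|_F\le Q$. Put

$$d_\omega=\Big\|\sum_j\psi(\theta_j^{k(\omega)},\omega,s_{j\omega})-R_\omega\Big\|.$$

By (6), and by (7) for (T3), we have $\sum_\omega\eta_\omega d_\omega\le Q\delta$. The examples with $d_\omega>\sqrt\delta$ thus have total rate at most $Q\sqrt\delta$.

For these examples, and for all examples of rate zero, choose the gates in $J$ anew. Inequality (7) for (T4) is exactly the hypothesis of Lemma 5 for the responses of the two layers over $J$. The rounding error is at most $G\sqrt\kappa\le\delta$. Together with (6), this gives gates with $d_\omega\le Q\delta$. Now

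$$d_\omega\le Q\sqrt\delta\quad\text{for every example.}\tag{8}$$

The change of gates alters the accumulated gradients by at most $Q\sqrt\delta$ in Frobenius norm.

For an example in window $k$, let $t=P^kx$ and $b=(V^k)^Tg$. Set $z_j=t_j$ if $s_{j\omega}=\phi'(t_j)$. Otherwise set $z_j=s_{j\omega}\delta/n$, where $n$ is the number of neurons. Then $\phi'(z_j)=s_{j\omega}$ for all $j$, and the last coordinate of (8) gives $\|z-t\|\le Q\delta^{1/4}$.

Define $h$ and $\gamma$ from $z$ and $b$. Their norms are at most $Q$. The other coordinates of (8) show that each of

$$\|y-V^kh\|,\qquad\|a-(P^k)^T\gamma\|,\qquad\big|\|h\|-\|\tilde h\|\big|,\qquad\big|\|\gamma\|-\|\tilde\gamma\|\big|$$

is at most $Q\delta^{1/4}$.

Finally, start from $(P,V)$ and perform the exact updates of Definition 3 with these vectors. In a round of window $k$, the resulting matrices differ from $P^k,V^k$ for four reasons:

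- the defect contributes $Q\sqrt\delta$;
- the changed gates contribute $Q\sqrt\delta$;
- replacing $t$ by $z$ contributes $Q\delta^{1/4}$;
- the earlier rounds of the same window contribute $Q\delta$.

Hence (1) holds for the actual matrices with error $Q\delta^{1/4}$. ∎

#### 1) From One Layer to the Whole Network

Theorem 7 leaves unchanged everything that a layer receives and emits. Its errors therefore do not propagate to other layers.

**Theorem 8 (Coreset for a trained network).** *Let $M\ge2$, $\varepsilon,\beta\in(0,1/2)$, and $\|W_\ell\|_F\le M$ for all $\ell$. For a suitable $\kappa$, with probability at least $1-\beta$, Algorithm 2 returns a network with at most*

$$(M/\varepsilon)^{O(1)}\log(L/\beta)$$

*neurons per hidden layer and with the following property. For every task on which its exact run is $M$-bounded, the original network has an $\varepsilon$-accurate run with the same output on every example. The norms of all $h_\ell$ and $g_\ell$ in the two runs agree to within $\varepsilon$.*

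*A subnetwork with this property and with $(M/\varepsilon)^{O(1)}$ neurons per hidden layer always exists.*

*Proof.* Set

$$M_2=3M,\qquad M_1=M_2^c,\qquad\delta_1=(\varepsilon/M_1^c)^4,\qquad\delta_2=(\delta_1/M_2^c)^4.$$

The odd layers use disjoint pairs of matrices, and so do the even layers. Apply Theorem 7 to the odd layers with parameters $(M_1,\delta_1)$. By its first claim, the matrices of the intermediate network have Frobenius norm at most $\sqrt{4M^2+1}\le M_2$. Apply the theorem to the even layers of that network with parameters $(M_2,\delta_2)$. Allow failure probability $\beta/L$ per layer, and take the largest $\kappa$ that both applications permit. This gives the stated size.

Given an exact $M$-bounded run of the pruned network, replace the session of each even layer by the one that Theorem 7 provides. The replacement at layer $\ell$ changes only $W_\ell$, $W_{\ell+1}$ and the internal vectors of that layer, so the replacements are compatible. They form a $\delta_1$-accurate, $M_1$-bounded run of the intermediate network. Replacing the odd layers in the same way gives an $\varepsilon$-accurate run of the original network.

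The inputs, outputs and loss gradients never change, so this is a run on the same task. Each hidden layer is replaced once, which gives the agreement of norms. For the last assertion, use failure probability $1/4$ and choose a successful sample separately for each layer. ∎

Theorem 8 assumes that the run of the pruned network is bounded. In the next statement, the only assumptions on runs concern the original network.

**Corollary 9 (One subnetwork for all tasks).** *Let the network, $M$ and $\varepsilon$ be as in Theorem 8. There is a rescaled subnetwork with $(M^L/\varepsilon)^{O(1)}$ neurons per hidden layer such that the following holds.*

*Take any task with $T\le M$, and with inputs and loss gradients of norm at most $1$, on which all $\varepsilon$-accurate runs of the original network are $M$-bounded. Let $\tilde f$ be the result of training the subnetwork exactly. Then one of those runs ends with a network $f$ such that*

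$$\|f(x)-\tilde f(x)\|\le\varepsilon\quad\text{for all }\|x\|\le1.$$

*In particular, if all those runs end with risk at most $\lambda$, for a $1$-Lipschitz test loss and inputs in the unit ball, then $\tilde f$ has risk at most $\lambda+\varepsilon$.*

*Proof.* Apply Theorem 8 with $M'=M^{6L}$ and $\varepsilon'=\varepsilon/((L+1)M')$. By the first claim of Theorem 7, the initial pruned matrices have Frobenius norm at most $9M$.

We show by induction on the rounds that the pruned run is $(M+1)$-bounded. If this holds before a round, then the current matrices have norm at most $9M+M(M+1)^2\le M^6$. So the run is $M'$-bounded through that round. Theorem 8 gives a run of the original network up to the same point, which we may continue exactly. That run is $M$-bounded by assumption. The agreement of norms completes the induction.

Append a round containing all test inputs in the unit ball, and apply Theorem 8 once more. The final matrices of the original network have norm at most $M+M^3\le M^6$. An $\varepsilon'$-accurate forward pass therefore differs from the exact one by at most $(L+1)M'\varepsilon'=\varepsilon$. ∎

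The inexact runs in Corollary 9 need not stay close to one another. They may reach very different solutions, as long as each has low risk.

### D. From Neurons to Channels and Transformer Blocks

In a convolutional layer, $p_j$ is the filter that produces channel $j$, and $v_j$ collects the weights that read it. Let $X_i$ and $Y_i$ extract the relevant patches of $x$ and $g$ at position $i$. If the kernels have at most $w$ spatial entries, then

$$\sum_i\|X_ix\|^2\le w\|x\|^2,\qquad\sum_i\|Y_ig\|^2\le w\|g\|^2.$$

The four products in (1) become

$$z\approx(PX_ix)_i,\qquad y\approx\sum_iY_i^TVh_i,\qquad b\approx(V^TY_ig)_i,\qquad a\approx\sum_iX_i^TP^T\gamma_i.$$

Updates are summed over positions, and norms are taken over whole feature maps.

**Corollary 10 (Channel pruning).** *Theorems 7 and 8 hold for convolutional layers and networks, with $wM$ in place of $M$ in the size, granularity, accuracy and output-norm bounds, and with larger constants. The bounds do not depend on the number of positions.*

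*Proof.* For each example of the pruned session, let

$$\rho_i^2=\|X_ix\|^2+\|Y_ig\|^2+\|\tilde h_i\|^2+\|\tilde\gamma_i\|^2+\frac{\|\tilde z_i-\tilde PX_ix\|^2+\|\tilde b_i-\tilde V^TY_ig\|^2}{\delta^2}.$$

Then $\sum_i\rho_i^2\le5wM^2$. Replace the example by one example for each position with $\rho_i>0$. Give it rate $\eta_\omega\rho_i^2$ and vectors

$$(x,g,z,b,y,a)=\big(X_ix,\ Y_ig,\ \tilde z_i,\ \tilde b_i,\ \tilde V\tilde h_i,\ \tilde P^T\tilde\gamma_i\big)/\rho_i.$$

This is a $\delta$-accurate, $5wM^3$-bounded session of a dense layer, with the same weight updates.

Apply Theorem 7 and multiply the new vectors by $\rho_i$. Where $\rho_i=0$, use $z_i=b_i=0$. Each error at position $i$, including the differences of norms, is at most $(wM)^{O(1)}\delta^{1/4}\rho_i$. Sum the squares over the positions, and use $\|\sum_iY_i^Te_i\|^2\le w\sum_i\|e_i\|^2$ and its analogue for $X_i$. This gives Theorem 7 for the convolutional layer. The proof of Theorem 8 is unchanged. ∎

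The case $w=1$ is a ReLU feed-forward block applied to every token of a sequence. Distinct blocks of a transformer use distinct matrices, and the replacement preserves all signals outside them. All such blocks can therefore be pruned together. No assumption on the attention or normalization layers is needed beyond the boundedness of the blocks' sessions.

## IV. Conclusion

We showed that a data-independent coreset of neurons can preserve the training of a ReLU network as well as its function. One subnetwork of polynomial width reproduces, on every task with a bounded run, a slightly inexact training run of the original network. No such statement holds for exact training.

The exponents in the upper bound are large and we have not optimized them, so the result does not yet give practical compression ratios. Our lower bound is only quadratic in $1/\varepsilon$. Whether a particular task is solved by all inexact runs is a separate question about the original network. Finding the optimal exponents and treating adaptive optimizers remain open.
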